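# Local stabilization of slow-fast systems at generic singularities of any corank by one suitably placed slow actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilization of a non-hyperbolic point of a slow-fast control system with any number of fast variables, none of them actuated. A Hurwitz closed-loop linearization requires at least as many slow actuators as the largest geometric multiplicity of a critical eigenvalue. We show that local asymptotic stability generically requires only one. Fix any linear part of the fast dynamics whose eigenvalues with positive real part, if any, are geometrically simple. The Jordan structure on the imaginary axis is arbitrary. For almost every quadratic part and all higher order terms, one actuated slow variable, coupled along a suitable direction, stabilizes the point by continuous time-periodic feedback. Two suitably coupled slow variables do so by continuous time-independent feedback. The controllers carry a factor $1/\varepsilon$, and the region of attraction contains a ball independent of $\varepsilon$. The design uses a blow up whose center and radius depend on the state. It also gives an algebraic sufficient condition for a prescribed coupling, which we apply to an array of electric circuits.

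## 1 Introduction

Controllers for systems with two timescales are classically designed on a slow and a fast subsystem separately [1]. This is justified near normally hyperbolic parts of the critical manifold [2]. It fails at folds and other non-hyperbolic points, where the two timescales interact.

Jardón-Kojakhmetov, Scherpen and del Puerto-Flores [3] showed that a fold can nevertheless be stabilized through the slow variables alone. They use geometric desingularization [4] and make the equilibrium hyperbolic in the blown up space. The method was extended to more degenerate points in [5, 6], still with one fast variable. Under-actuation and networks are posed as open problems in [3], and several fast directions in [5].

These problems share an obstacle that is absent for one fast variable. If $n$ uncoupled units are all at a fold, then zero is an eigenvalue of geometric multiplicity $n$. By the Hautus test, no feedback through fewer than $n$ slow variables makes the linearization Hurwitz. The same count governs linear networks [7]. The question is whether the nonlinear system needs that many actuators.

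Stabilization with uncontrollable critical modes has a long history. Center manifold methods give explicit results for a few such modes, such as a zero eigenvalue, a Hopf pair or a double zero [8–11]. Coron and Rivas [12] build time-varying feedbacks from terms that are quadratic in the controllable states. With one slow variable, however, these terms may span a single direction, however many critical modes there are. Nonlinear terms are also known to give controllability from few inputs in particular equations [13]. We know of no result that bounds the number of actuators needed for stabilization over all critical Jordan structures.

The main contribution of this paper is such a bound (Theorem 2). The only assumption on the linear part is that its eigenvalues with positive real part are geometrically simple. For almost every quadratic part, **one** slow actuator then suffices for local stabilization by continuous periodic feedback, and **two** suffice for continuous time-independent feedback. The designer chooses the directions in which the slow variables enter the fast equation. For prescribed directions we give a sufficient condition on the 2-jet (Theorem 1).

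The controller moves the system away from the singularity to a nearby regime in which the critical modes are controllable, and returns as they decay. This idea is Coron's phantom tracking [14, 15]. We also use implicitly defined Lyapunov functions [16], a hierarchy of gains as in [17], and the scales of eigenvalue perturbation theory [18]. What is new is a construction that works from the 2-jet for every critical Jordan structure, and the proof that one actuator can generically be placed so that stabilization is possible.

Section 2 collects preliminaries and Section 3 states the problem. The blow up is carried out in Section 4 and the controller is designed in Section 5. Section 6 places the actuators and proves the main theorem. Section 7 treats a circuit array, and Section 8 lists open problems.

## 2 Preliminaries

**Abbreviations:** SFCS stands for Slow-Fast Control System, and "a.e." refers to Lebesgue measure.

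**Notation:** The slow and fast variables are $x\in\mathbb R^{n_s}$ and $z\in\mathbb R^{n_f}$, and $y=(x,z)$. A dot denotes the derivative in the slow time $t$, and a prime the derivative in the fast time $\tau=t/\varepsilon$. Basis vectors are written $\hat e_j$, and $a_+=\max(a,0)$. The space of symmetric bilinear maps $\mathbb R^{n_f}\times\mathbb R^{n_f}\to\mathbb R^{n_f}$ is $\mathcal Q$. Real linear and bilinear maps are extended to complex vectors in the usual way.

The *critical manifold* of a slow-fast system is the set of equilibria of the fast equation with $x$ frozen. A point of it is *non-hyperbolic* if the Jacobian $L$ with respect to $z$ has an eigenvalue on the imaginary axis. Such eigenvalues are called *critical*. The *corank* of the point is $\dim\ker L$.

### 2.1 Critical modes of a linear control system

Consider $y'=Ay+E\nu$, and suppose that no uncontrollable eigenvalue has positive real part. Let $\mathcal V$ be the sum of the controllable subspace and the stable subspace of $A$. Choose $K$ so that $H=(A+EK)|_{\mathcal V}$ is Hurwitz.

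The center subspace $\mathcal W$ of $A+EK$ is a complement of $\mathcal V$, and $J=(A+EK)|_{\mathcal W}$ has purely imaginary spectrum. We denote its generalized eigenspaces by $\mathcal W_\lambda$ and its spectral projections by $\Pi_\lambda$. For $s\in i\mathbb R$, the *steady responses* at frequency $s$ form the space
$$\mathcal V_s=(s-H)^{-1}\operatorname{Im}E=\{v\in\mathcal V^{\mathbb C}:(s-A)v\in\operatorname{Im}E\}.$$

### 2.2 Quadratic maps

An element of $\mathcal Q$ is a linear map on symmetric tensors. Hence its values on linearly independent symmetric products $z\cdot\hat z$ can be prescribed freely. We use two further facts.

**F1.** Let $\mathcal Q_p\subset\mathcal Q$ be affine subspaces of codimension $k$ that depend smoothly on a point $p$ of a $d$-dimensional manifold. Then $\mathcal I=\{(p,Q):Q\in\mathcal Q_p\}$ is a manifold of dimension $\dim\mathcal Q+d-k$. If $k>d$, its projection to $\mathcal Q$ is a null set. If $k=d$, the projection maps null sets to null sets, and a.e. $Q$ is a regular value by Sard's theorem.

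**F2** (Kaplan and Yorke [19]). A homogeneous quadratic map $\mathbb R^d\to\mathbb R^d$, $d\ge1$, that vanishes only at the origin has a nonzero fixed point.

## 3 Setting of the problem

We consider the SFCS
$$\dot x=f(x,z,\varepsilon)+B(x,z,\varepsilon)u,\qquad \varepsilon\dot z=g(z)+Gx,\tag{1}$$
where $u\in\mathbb R^{n_s}$, the maps $f$ and $B$ are $C^1$, and $g$ is $C^2$ with
$$g(z)=Lz+Q(z,z)+o(|z|^2),\qquad Q\in\mathcal Q.$$
The columns of $G$ are the directions in which the slow actuators act. We make two assumptions.

**A1.** The matrix $B(0,0,0)$ is invertible.

**A2.** Every eigenvalue of $L$ with positive real part has geometric multiplicity one.

The design is carried out on the model
$$x'=\nu+\Delta_x,\qquad z'=Lz+Q(z,z)+Gx+\Delta_z,\tag{2}$$
where the disturbances are continuous in time and satisfy $|\Delta_x|\le\eta|y|$ and $|\Delta_z|\le\eta|y|^2$.

**Definition 1.** Let $\kappa(\tau,y)$ be continuous, periodic in $\tau$ and defined for $y$ near $0$, with $\kappa(\tau,0)=0$. It is a *robust stabilizer* of $(L,Q,G)$ if there are $\eta,c>0$ such that every solution of (2) with $\nu=\kappa(\tau,y)$ and $|y(\tau_0)|\le1/c$ satisfies
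$$|y(\tau)|\le\frac{c}{|y(\tau_0)|^{-1/2}+\tau-\tau_0},\qquad\tau\ge\tau_0.\tag{3}$$

A robust stabilizer remains one after a small change of $Q$. It also gives a controller for (1).

**Proposition 1.** *Assume A1 and let $\kappa$ be a robust stabilizer of $(L,Q,G)$. Put $f_0=f(0,0,\varepsilon)$, $B_0=B(0,0,\varepsilon)$ and*
$$u=B_0^{-1}\big(\varepsilon^{-1}\kappa(t/\varepsilon,y)-f_0\big).\tag{4}$$
*For all small $\varepsilon>0$, the origin of (1) is asymptotically stable. The estimate (3) holds for initial states in a ball, and both the ball and $c$ are independent of $\varepsilon$.*

**Proof.** In fast time the closed loop has the form (2), with $\Delta_z=o(|z|^2)$ and
$$\Delta_x=\varepsilon(f-BB_0^{-1}f_0)+(BB_0^{-1}-I)\kappa=O\big((\varepsilon+|\kappa|)|y|\big).$$
For small $\varepsilon$, the bounds on the disturbances hold in a fixed ball. By (3), solutions that start in a smaller ball never leave it. ∎

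**Remark 1.** Three restrictions in our main result cannot simply be removed.

1. Some $Q$ must be excluded. If $g$ is linear, the Hautus test is necessary.
2. The matrix $G$ must be chosen. Suppose a row vector $\psi$ satisfies $\psi L=0$ and $\psi G=0$, and $\psi Q$ is positive definite. Then $\psi z$ cannot decrease near the origin. For $L=0$ and $Q(z,z)=-(z_i^2)_i$, such a $\psi$ exists whenever the single column $G$ has entries of both signs. This persists under small changes of $Q$ and $G$.
3. Assumption A2 cannot be dropped. Let $n_f=2$, $g(z)=z+Q(z,z)$ and $G=b\ne0$. Choose $\psi\neq0$ with $\psi b=0$ and $\psi Q(b,b)\ge0$. Then $w=\psi z$ satisfies $w'\ge w-c|z||w|$, so the origin is unstable for every $Q$ and every control.

We apply Section 2.1 to the linear part of (2), so that $A(x,z)=(0,Lz+Gx)$ and $E\nu=(\nu,0)$. In Sections 4 and 5 we assume that $(L,G)$ has no uncontrollable eigenvalue with positive real part. Then $\mathcal V=\mathbb R^{n_s}\times V$ for a subspace $V$, and
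$$\mathcal V_s=\{(x,z)\in\mathcal V^{\mathbb C}:(s-L)z=Gx\}.$$

Let $\pi z$ be the projection of $(0,z)$ to $\mathcal W$ along $\mathcal V$, and put $q(y,\hat y)=\pi Q(z,\hat z)$. With $y=\xi+w\in\mathcal V\oplus\mathcal W$ and $\nu=Ky+\mu$, the model becomes
$$\xi'=H\xi+E\mu+O(\eta|y|+|y|^2),\qquad w'=Jw+q(y,y)+O(\eta|y|^2).\tag{5}$$
We use a Euclidean norm for which $\langle\xi,H\xi\rangle\le-c_H|\xi|^2$ with $c_H>0$.

## 4 Geometric desingularization of the critical modes

### 4.1 Regular triples

Let $N$ be a nilpotent map of a real or complex space of dimension $n$, with Jordan blocks of sizes $n_1\ge n_2\ge\cdots$. Put
$$\operatorname{def}N=\sum_i(i-1)n_i.$$

**Definition 2.** Let $M$ be a linear map and $\ell$ a vector. The triple $(N,M,\ell)$ is *regular* if the coefficient of $r^{\operatorname{def}N}$ is nonzero in the Kalman determinant
$$D(r)=\det[\ell,\ (N+rM)\ell,\ \dots,\ (N+rM)^{n-1}\ell].$$

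Call the indices $1,\ n_1+1,\ n_1+n_2+1,\dots$ that start a block *heads*. Split the shift $\hat e_{j-1}\mapsto\hat e_j$ as $N_*+M_*$, where $M_*$ contains the steps for which $j$ is a head. Then $N_*$ is a Jordan form of $N$, and $(N_*,M_*,\hat e_1)$ has $D(r)=r^{\operatorname{def}N}$. Thus, for fixed $N$, regularity fails only on a proper algebraic set of pairs $(M,\ell)$.

Every regular triple can be brought close to this model.

**Lemma 1.** *Let $(N,M,\ell)$ be regular and $\delta>0$. For every sufficiently small $a>0$ there is a basis in which*
$$N=N_*,\qquad a\ell=\hat e_1,\qquad aM=M_*+R+TN-NT$$
*for some matrices $T$ and $R$ with $\|R\|_\infty\le\delta$.*

**Proof.** We first prove the following claim by induction on $n$. Let $A_r$ and $\ell_r$ be analytic in $r$, with $A_0=N$. Then their Kalman determinant $D$ vanishes to order at least $\operatorname{def}N$. If equality holds, there is an analytic basis starting with $\ell_r$ in which
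$$A_r=N_*+r(M_*+R_r),$$
with $R_r$ analytic and block upper triangular.

Dividing $\ell_r$ by a power of $r$ lowers the order of $D$, so we may assume $\ell_0\neq0$. Let $V_1$ be the cyclic subspace generated by $\ell_0$ under $N$, and let $d$ be its dimension. Take the basis $\ell_r,\dots,A_r^{d-1}\ell_r$, followed by a constant basis of a complement of $V_1$. If $d=n_1$, choose an $N$-invariant complement, which exists in that case.

In this basis, only the last column of the lower left block of $A_r$ can be nonzero. It vanishes at $r=0$, so we write it as $r\tilde\ell_r$. Let $\tilde A_r$ be the lower right block and $\tilde D$ the Kalman determinant of $(\tilde A_r,\tilde\ell_r)$. Column operations give $D=r^{n-d}\tilde D$, up to a factor that is nonzero at $r=0$.

The map $\tilde A_0$ is induced by $N$ on the quotient by $V_1$. Its block sizes satisfy $\tilde n_i\ge n_{i+1}$. Indeed, the number of blocks of size greater than $j$ is the least number of vectors that generate $\operatorname{Im}N^j$ under $N$. Passing to the quotient divides $\operatorname{Im}N^j$ by the cyclic subspace $V_1\cap\operatorname{Im}N^j$, which lowers this number by at most one. By induction,
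$$\operatorname{ord}D\ge n-d+\operatorname{def}\tilde A_0=\sum_i i\,\tilde n_i\ge\sum_i i\,n_{i+1}=\operatorname{def}N.$$
Equality forces $\tilde n_i=n_{i+1}$ for all $i$, hence $d=n_1$. It also forces $\operatorname{ord}\tilde D=\operatorname{def}\tilde A_0$. The induction hypothesis then supplies a basis of the complement, and the claim follows.

Apply the claim to $A_r=N+rM$ and $\ell_r=\ell$, and compare terms of first order in $r$. In the basis at $r=0$ we get $N=N_*$, $\ell=\hat e_1$ and $M=M_*+R_0+T_0N-NT_0$ for some $T_0$.

Finally, multiply the basis vectors of the $i$-th block by $a^i$. This preserves $N_*$ and turns $a\ell$ into $\hat e_1$ and $aM_*$ into $M_*$. Since $R_0$ is block upper triangular, $aR_0$ becomes a matrix of size $O(a)$. ∎

### 4.2 A test on the quadratic part

**Definition 3.** The triple $(L,Q,G)$ *passes the quadratic test* if there are $\omega>0$ larger than twice the spectral radius of $J$, a real $v_0\in\mathcal V_0$, and $v_1\in\mathcal V_{i\omega}$ with the following properties.

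**T1.** $q(v_0,v_0)+2q(v_1,\bar v_1)\in\operatorname{Im}J$.

**T2.** For every eigenvalue $\lambda$ of $J$ there is $p_\lambda\in\mathcal V_\lambda$, with $p_{\bar\lambda}=\bar p_\lambda$, such that the triple
$$N_\lambda=(J-\lambda)|_{\mathcal W_\lambda},\qquad M_\lambda=2\Pi_\lambda q(v_0,\cdot)|_{\mathcal W_\lambda},\qquad \ell_\lambda=2\Pi_\lambda q(v_0,p_\lambda)$$
is regular.

Put $v(\tau)=v_0+v_1e^{i\omega\tau}+\bar v_1e^{-i\omega\tau}$. Condition T1 says that the regime $y\approx rv(\tau)$ causes no drift of order $r^2$. Condition T2 says that the critical modes become controllable near this regime, with a Kalman determinant of the lowest possible order in $r$.

### 4.3 The blow up

Assume that the test is passed and that $n=\dim\mathcal W\ge1$. Fix
$$\beta=\frac1{16n},\qquad\delta_j=(\beta/4)^{n+1-j}\quad(0\le j\le n),\qquad\theta=\frac{\delta_0}8,\qquad\Theta=\theta^{-n(n+1)/2}.$$

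Multiplying $v_0$ and $v_1$ by $a$ preserves T1 and multiplies $M_\lambda$ and $\ell_\lambda$ by $a$. By Lemma 1, we may therefore assume that each $\mathcal W_\lambda$ has coordinates $w_j$ in which
$$N_\lambda=N_*,\qquad\ell_\lambda=\hat e_1,\qquad M_\lambda=M_*+R+T_\lambda N_*-N_*T_\lambda,\qquad\|R\|_\infty\le\frac{\theta}{8\Theta}.\tag{6}$$
We take real coordinates for $\lambda=0$ and conjugate coordinates for conjugate eigenvalues. The index $\lambda$ is omitted from coordinates. Put $\Lambda=4(1+\max_\tau|v|)$.

Let $r\in(0,1]$ be the blow up radius and $h\in(0,1]$ a small constant. Let $m_j$ be the size of the block containing $j$. Put $a_j=r$ if $j$ is a head, and $a_j=1$ otherwise. Define rates and weights by
$$\alpha_j=\theta^jr^{1/m_j},\qquad d_0=hr,\qquad d_j=a_jd_{j-1}/\alpha_j.$$
If $j$ is the $i$-th index of its block, then $d_j=h\theta^{-j(j+1)/2}r^{\gamma_j}$ with $\gamma_j=2-i/m_j\in[1,2)$. Since $m_j$ does not increase with $j$,
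$$\alpha_{j+1}\le\theta\alpha_j,\qquad\theta^nr\le\alpha_j\le r^{1/n},\qquad hr^{2-1/n}\le d_j\le\Theta hr,\qquad\alpha_jd_j\ge hr^2.\tag{7}$$

Let $\|w\|_r=\max_{\lambda,j}|w_j|/d_j$. In each $\mathcal W_\lambda$ define the linear functions
$$s_j(w)=\sum_{i\ge j}\beta^{i-j}\frac{w_i}{d_i},\qquad k_\lambda(w)=-\beta d_0s_1(w).$$
Let $\mu_v(\tau)$ and $\mu_\lambda$ be the inputs for which $v'=Hv+E\mu_v$ and $\lambda p_\lambda=Hp_\lambda+E\mu_\lambda$. The *controller at radius $r$* is the real affine law
$$\mu=r\mu_v(\tau)+\sum_\lambda\mu_\lambda k_\lambda(w).\tag{8}$$

To remove the nonresonant terms, choose trigonometric polynomials $\chi_0$, $T$ and $t_\lambda$ such that
$$\begin{aligned}\chi_0'-J\chi_0&=q(v,v),\\ T'+TJ-JT&=2q(v,\cdot)|_{\mathcal W}-\hat M,\\ t_\lambda'+(\lambda-J)t_\lambda&=2q(v,p_\lambda)-\ell_\lambda,\end{aligned}\tag{9}$$
where $\hat M$ equals $M_*+R$ on each $\mathcal W_\lambda$.

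These equations are solvable. For nonzero harmonics this follows from the choice of $\omega$. For the constant terms it follows from T1, from (6), and from the disjointness of the spectra of $J$ on different $\mathcal W_\lambda$. We take $\chi_0$ and $T$ real and $t_{\bar\lambda}=\bar t_\lambda$. If $v_1=0$, we take all of them constant.

The blown up coordinates are $e/r$ and $\zeta$, where
$$e=\xi-rv-\sum_\lambda p_\lambda k_\lambda(w),\qquad\zeta_j=\frac{\tilde w_j}{d_j},\qquad\tilde w=w-\chi,$$
$$\chi=r^2\chi_0+rTw+r\sum_\lambda t_\lambda k_\lambda(w).$$
We also put $\zeta_0=-\beta s_1(\tilde w)$.

**Convention.** Until the end of Section 5 we take $\eta=h^3$. Constants $c$ and $O(\cdot)$ are independent of $h$ and $r$. The symbol $o(\cdot)$ refers to $r\to0$ with $h$ fixed, uniformly in time and in the states considered. We first fix $h$ small enough, and then take $r\le r_0(h)$.

The definitions give
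$$|w|+|k_\lambda(w)|+|r\partial_rk_\lambda(w)|\le chr\|w\|_r,\qquad|\chi|+|r\partial_r\chi|\le cr^2(1+\|w\|_r).\tag{10}$$
By (7), a vector of size $O(r^2)$ has $\|\cdot\|_r=o(1)$.

**Proposition 2.** *Keep $r$ fixed and apply (8) to (5). Where $\|w\|_r\le4$ and $|e|\le2\Lambda r$, we have*
$$e'=He+O(h^3r)+o(r),\qquad\zeta_j'=\lambda\zeta_j+o(1).\tag{11}$$
*If moreover $|e|\le\Lambda h^2r$, then*
$$\zeta_j'=\lambda\zeta_j+\alpha_j(\zeta_{j-1}+\Delta_j),\qquad|\Delta_j|\le\theta.\tag{12}$$

**Proof.** Put $y_1=w+\sum_\lambda p_\lambda k_\lambda(w)$. By (10), $y_1=O(hr)$ and $y=rv+y_1+e=O(r)$. Hence $w'=Jw+O(r^2)$.

If $j$ is not a head, then $w_{j-1}/d_j=\alpha_jw_{j-1}/d_{j-1}=o(1)$. It follows that $(w_j'-\lambda w_j)/d_j=o(1)$ for all $j$, and so $k_\lambda(w)'=\lambda k_\lambda(w)+o(r)$. This gives the equation for $e$.

Differentiating $\chi$ and using (9), we obtain
$$\tilde w'=J\tilde w+r\hat Mw+r\sum_\lambda\ell_\lambda k_\lambda(w)+q(y_1,y_1)+q(e,2y-e)+O(h^3r^2)+o(r^2).$$
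In particular $\tilde w'=J\tilde w+O(r^2)$, which gives the second equation of (11) by the same argument.

Now let $|e|\le\Lambda h^2r$. The two terms containing $q$ are $O(h^2r^2)$. Replacing $w$ by $\tilde w$ in $rM_*w$ and $rk_\lambda(w)$ costs $o(r^2)$. By (6) and (7), the entries of $rRw$ have modulus at most $\theta hr^2/2$. With $\tilde w_0=k_\lambda(\tilde w)=d_0\zeta_0$, we get
$$|\tilde w_j'-\lambda\tilde w_j-a_j\tilde w_{j-1}|\le\tfrac12\theta hr^2+O(h^2r^2)+o(r^2)\le\theta hr^2.$$
Divide by $d_j$ and use $a_jd_{j-1}=\alpha_jd_j\ge hr^2$ to obtain (12). ∎

## 5 Controller design via geometric desingularization

Equation (12) describes a chain of integrators, rotating at frequency $\lambda$, with bounded disturbances. Its rates $\alpha_j$ can have different orders in $r$. We use a Lyapunov function with dead zones, so that disturbances in a fast link cannot mask the decay of a slow one.

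Write $s_j=s_j(\tilde w)$ and $s_0=0$. Then $\zeta_{j}=s_{j}-\beta s_{j+1}$ for all $j\ge0$, where $s_{j+1}=0$ after the last index. Define
$$U_\lambda=\sum_{j\ge1}\big(|s_j|-\delta_j\big)_+,\qquad U_e=\Big(\frac{|e|}{\Lambda r}-h^2\Big)_+,\qquad U=U_e+\max_\lambda U_\lambda.$$
The function $U(r,\tau,y)$ is a convex function composed with a smooth map. It therefore has one-sided directional derivatives, and these are sublinear in the direction. Derivatives of $U$ below are right derivatives.

Where $U\le1$, we have $|s_j|\le2$, $|\zeta_j|\le3$ and $|e|\le2\Lambda r$. Then (10) gives $\|w\|_r\le3+o(1)(1+\|w\|_r)$. Hence $\|w\|_r\le4$ and $|y|\le cr$, and Proposition 2 applies.

We first show that the sets $\{U\le1\}$ are nested in $r$.

**Proposition 3.** *Let $y\ne0$ and $U(r_0,\tau,y)<1$. There is a unique $\rho=\rho(\tau,y)\in(0,r_0)$ with $U(\rho,\tau,y)=1$. We have $U>1$ for $r<\rho$ and $U<1$ for $\rho<r\le r_0$. With $\rho(\tau,0)=0$, the function $\rho$ is continuous, is defined for all $|y|\le r_0^2$, and satisfies*
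$$|y|/c\le\rho\le|y|^{1/2}.\tag{13}$$

**Proof.** Where $U\le1$, (10) gives
$$r\partial_rs_j=-\gamma_js_j+\sum_{i>j}\beta^{i-j}(\gamma_j-\gamma_i)\zeta_i+o(1).$$
The sum has modulus at most $3\beta/(1-\beta)\le4\beta$. Since $\gamma_j\ge1$ and $4n\beta=1/4$, we get $r\partial_rU_\lambda\le-U_\lambda+\frac14+o(1)$. Similarly,
$$r\partial_r\frac e{\Lambda r}=-\frac e{\Lambda r}-\frac{v+O(h)}\Lambda,$$
so $r\partial_rU_e\le-U_e+\frac14$. Thus $r\partial_rU\le-\frac18$ wherever $\frac34\le U\le1$. Once $U\le1$ holds at some radius, $U<1$ therefore holds at all larger radii up to $r_0$.

We have $U>1$ for $r<|y|/c$. If instead $|y|\le r^2$, then $\|\tilde w\|_r=o(1)$ and $|e|\le r|v|+o(r)$, so $U\le\frac14$. This proves existence, uniqueness and (13). Continuity follows from the change of sign of $U-1$ at $\rho$, and from (13) at $y=0$. ∎

Next we show that each of these sets is strictly invariant under its own controller.

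**Proposition 4.** *Keep $r$ fixed and apply (8). At every point where $U=1$, we have $U'\le-\delta_0\theta^nr$.*

**Proof.** By (11), the derivative of $|e|/(\Lambda r)$ is at most $-c_Hh^2/2$ whenever $|e|\ge\Lambda h^2r$. Since $\lambda$ is imaginary, (11) also gives $U_\lambda'\le o(1)$. If $U_e>0$, it follows that $U'\le-c_Hh^2/4$, which suffices for small $r$.

Suppose that $U_e=0$. Then $U_e'=0$ and (12) holds. Consider any $\lambda$ with $U_\lambda=1$. We have
$$s_j'=\lambda s_j+\sum_{i\ge j}\beta^{i-j}\alpha_i(s_{i-1}-\beta s_i+\Delta_i).$$
Each bracket has modulus at most $3$. By (7), the terms with $i>j$ contribute at most $\theta\alpha_j$. So, where $s_j\neq0$,
$$|s_j|'\le\alpha_j\big(|s_{j-1}|-\beta|s_j|+2\theta\big).$$
The right side is always at most $3\alpha_j$. Since $\beta\delta_j=4\delta_{j-1}$, it is at most $-2\delta_0\alpha_j$ when $|s_j|\ge\delta_j$ and $|s_{j-1}|\le\delta_{j-1}$.

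Let $j$ be the first index with $|s_j|>\delta_j$. The earlier terms of $U_\lambda$ have derivative zero. Therefore
$$U_\lambda'\le-2\delta_0\alpha_j+3\sum_{i>j}\alpha_i\le(-2\delta_0+6\theta)\alpha_j\le-\delta_0\theta^nr.\qquad∎$$

The controller is obtained by letting the state select the radius.

**Theorem 1.** *Suppose that $(L,G)$ has no uncontrollable eigenvalue with positive real part and that $(L,Q,G)$ passes the quadratic test. Then $(L,Q,G)$ has a robust stabilizer of period $2\pi/\omega$. If $v_1=0$, the stabilizer is independent of time.*

**Proof.** If $\mathcal W=0$, take $\kappa=Ky$. Otherwise let $\kappa=Ky+\mu$, with $\mu$ given by (8) at $r=\rho(\tau,y)$ and $\kappa(\tau,0)=0$. By (10) and (13), $|\kappa|\le c\rho$, so $\kappa$ is continuous.

Consider a solution at a time $\tau$ where $r=\rho>0$. The formulas in the proof of Proposition 3 bound both one-sided derivatives of $U$ in $r$ by $c/r$. Combine this with Proposition 4. For a small constant $c_1>0$, the function
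$$\sigma\mapsto U\big(r-c_1r^2\sigma,\ \tau+\sigma,\ y(\tau+\sigma)\big)$$
has a negative right derivative at $\sigma=0$. By Proposition 3, the upper right Dini derivative of $\rho$ along the solution is at most $-c_1\rho^2$.

The solution therefore stays in the domain of $\rho$, and
$$\rho(\tau)\le\big(\rho(\tau_0)^{-1}+c_1(\tau-\tau_0)\big)^{-1}.$$
Now (13) gives (3). ∎

## 6 Placement of the slow actuators

Assume A2. Let $\mathsf m$ be the minimal polynomial of $L$, and let $V_b$ be the smallest $L$-invariant subspace containing $b$. Fix $b_*$ with $\dim V_{b_*}=\deg\mathsf m$, and fix an invariant complement $V^c$ of $V_{b_*}$.

The eigenvalues of $L|_{V^c}$ are the eigenvalues of $L$ of geometric multiplicity at least two. So if $b_*$ is a column of $G$, no uncontrollable eigenvalue has positive real part. Every eigenvalue $\lambda$ of $L$ has an eigenvector $z_\lambda\in V_{b_*}^{\mathbb C}$, with $z_{\bar\lambda}=\bar z_\lambda$. We always take $p_\lambda=(0,z_\lambda)$.

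The set $\mathcal U=\{b:V_b\oplus V^c=\mathbb R^{n_f}\}$ is the complement of a proper algebraic set. For $b\in\mathcal U$, let $P_b$ map $L^jb_*$ to $L^jb$ for all $j$ and fix $V^c$ pointwise. It is invertible, commutes with $L$, and depends smoothly on $b$. The change of variables $P_b$ turns $(L,Q,b)$ into $(L,Q^b,b_*)$, where
$$Q^b=P_b^{-1}Q(P_b\,\cdot,P_b\,\cdot).$$

The spaces $\mathcal V$, $\mathcal W$ and the surjection $\pi$ do not depend on $Q$. The $z$-components of $\mathcal W$ form a complement $W$ of $V$. Let $v_0=(x_0,p)$ with $p\neq0$. Then $M_\lambda$ is determined by the values of $Q$ on $p\cdot W$, and $\ell_\lambda$ by its value on $p\cdot z_\lambda$. These products are linearly independent. Section 4.1 therefore gives the following.

**F3.** If $Q$ ranges over an affine space in which these values can be prescribed freely, then T2 fails only on a proper algebraic subset.

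### 6.1 Time-independent feedback

**Proposition 5.** *For a.e. $Q$, there is a matrix $G$ with two columns for which the hypotheses of Theorem 1 hold with $v_1=0$. If $\dim\ker L\le1$, the single column $b_*$ suffices.*

**Proof.** Let $\dim\ker L\le1$, and take $G=b_*$ or $G=[b_*,0]$. Then $J$ is invertible, so T1 holds. If $L$ is singular, take $v_0=(0,z_0)$. Otherwise take $v_0=(\hat e_1,-L^{-1}b_*)$. By F3, T2 holds for a.e. $Q$.

Let $\dim\ker L\ge2$, and fix a nonzero $p\in V^c\cap\ker L$. For a.e. $Q$, the vector $b=Q(p,p)$ lies in $\mathcal U$. Take $G=[b,p]$. The map $P_b$ turns this into $[b_*,p]$. Moreover, $Q\mapsto(b,Q^b)$ is a diffeomorphism onto $\mathcal U\times\mathcal Q_*$, where
$$\mathcal Q_*=\{Q:Q(p,p)=b_*\}.$$
For $Q\in\mathcal Q_*$ and $v_0=(0,p)$ we have $q(v_0,v_0)=\pi b_*=0$, which is T1. The vectors $p$ and $z_\lambda$ and a basis of $W$ are linearly independent, so F3 applies in $\mathcal Q_*$. Fubini's theorem completes the proof. ∎

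### 6.2 One actuator

With one column, $\mathcal V_0$ is one-dimensional, so $\ell_0$ is a multiple of $\Pi_0q(v_0,v_0)$. The test needs this vector for control, while T1 requires the drift to vanish. We cancel the drift with a small oscillation and keep the control direction.

**Proposition 6.** *Let $L\ne0$ and $\dim\ker L\ge2$. For a.e. $Q$, there is $b\in\mathcal U$ such that $(L,Q,b)$ satisfies the hypotheses of Theorem 1.*

**Proof.** Fix $\omega>0$ larger than twice the spectral radius of $L$, and put $Z=(i\omega-L)^{-1}$. Let $\Phi\neq0$ be the polynomial $\mathsf m(s)/s$ evaluated at $L$. We seek $b$ as a solution of
$$Q(\Phi b,\Phi b)+2\delta\,Q(Zb,\overline{Zb})=b\tag{14}$$
with $\delta>0$ small.

First let $\delta=0$. By F1, applied on the projective space of $\operatorname{Im}\Phi$, for a.e. $Q$ the map $z\mapsto\Phi Q(z,z)$ of $\operatorname{Im}\Phi$ vanishes only at the origin. By F2 it has a fixed point $z\neq0$. Then $b=Q(z,z)$ solves (14), and $\Phi b=z\ne0$.

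Let $\mathcal I$ be the set of pairs $(b,Q)$ that solve (14) with $\delta=0$ and $\Phi b\neq0$. It is a manifold of dimension $\dim\mathcal Q$. Put $p=z_0=\Phi b_*$. The part of $\mathcal I$ over $\mathcal U$ has full measure, and $(b,Q)\mapsto(b,Q^b)$ identifies it with $\mathcal U\times\mathcal Q_*$, where $\mathcal Q_*=\{Q:Q(p,p)=b_*\}$.

Take $G=b_*$ and $v_0=(0,p)$. Let T2\* be condition T2 with $\ell_0$ replaced by
$$\ell_0^*=\Pi_0\pi Q(Zb_*,\overline{Zb_*}).$$
The tensor $Zb_*\cdot\overline{Zb_*}$ is a sum of two real squares. It can be of the form $p\cdot z$ only if $Zb_*\in\mathbb Cp$. That would give $b_*\in\mathbb Rp$, hence $Lb_*=0$ and $L=0$, which is excluded.

Thus this tensor, $p\cdot p$, the products $p\cdot z_\lambda$ with $\lambda\ne0$, and a basis of $p\cdot W$ are linearly independent. As in F3, T2\* holds a.e. in $\mathcal Q_*$.

By F1, for a.e. $Q$ there is a solution $b\in\mathcal U$ at $\delta=0$ such that $Q^b$ satisfies T2\*. We may also assume that $Q$ is a regular value of the projection $\mathcal I\to\mathcal Q$. This means that the solution $b$ is nondegenerate. The implicit function theorem continues it to a solution $b(\delta)$ of (14). The map $Q_\delta=Q^{b(\delta)}$ satisfies
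$$Q_\delta(p,p)+2\delta\,Q_\delta(Zb_*,\overline{Zb_*})=b_*.$$

For $(L,Q_\delta,b_*)$, take $v_1=\sqrt\delta\,(1,Zb_*)\in\mathcal V_{i\omega}$. Applying $\pi$ to the last identity gives T1, and also $\ell_0=-4\delta\ell_0^*$. Regularity is an open condition and is preserved when $\ell$ is multiplied by a nonzero scalar. Hence T2 holds for small $\delta>0$. ∎

When $L=0$, a constant offset and an oscillation produce drifts in the same direction, and the preceding argument fails. In this case we use the oscillation to push the state towards a direction along which it decays.

**Proposition 7.** *Let $L=0$ and $n_f\ge2$. For a.e. $Q$, there is $b\neq0$ such that $(0,Q,b)$ has a robust stabilizer.*

**Proof.** *Step 1: generic data.* Let $W=\{z_1=0\}$. For $b\notin W$, let $\pi_b$ be the projection onto $W$ along $b$. For a.e. $Q$ there are $b_0\notin W$ and $p\in W\setminus\{0\}$ with
$$Q(b_0,b_0)=b_0,\qquad\pi_{b_0}Q(p,p)=-p.\tag{15}$$
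This follows by applying F2 twice, with $-p$ as the second fixed point. The exceptions are $Q(z,z)=0$ for some $z\ne0$, a nonzero fixed point in $W$, and $\pi_{b_0}Q(p,p)=0$ for some $p\neq0$. Each has one more equation than parameters, so F1 excludes it.

Let $W_1=W\cap p^\perp$, and let $\pi_1$ project onto $W_1$ along $\operatorname{span}(b_0,p)$. Equations (15) are $2n_f-1$ conditions with as many parameters. They leave the values of $Q$ on $b_0\cdot W$ and $p\cdot W_1$ free. By F1 and Fubini's theorem, we may therefore assume that:

- the map $w\mapsto2\pi_{b_0}Q(b_0,w)-w$ is invertible on $W$;
- the pair $\big(2\pi_1Q(p,\cdot)|_{W_1},\ 2\pi_1Q(p,b_0)\big)$ is controllable.

Choose $b_1\in W$ with $2\pi_{b_0}Q(b_0,b_1)-b_1=p$, and put $b=b_0+\delta b_1$. Then
$$\pi_bQ(b,b)=\delta p+O(\delta^2).\tag{16}$$

*Step 2: an averaged system.* Write $w=rp+w_1$ with $w_1\in W_1$, and consider the vector field
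$$F_0(w)=\pi_{b_0}Q(w,w)+2\phi\,\pi_{b_0}Q(b_0,w)+\psi^2p.$$
By pole placement, there are a linear function $\phi=\phi(w_1)$ and a Euclidean norm on $W_1$ such that, along $F_0$,
$$r'=-r^2+\psi^2+O(|w||w_1|),\qquad w_1'=rA_1w_1+O(|w_1|^2),$$
with $\langle w_1,A_1w_1\rangle\le-2|w_1|^2$. For $h$ small and $C$ large, put
$$\Gamma(w)=\max\big(r,\ 2|w_1|/h-r\big),\qquad\psi=C(\Gamma-r).$$
The function $\Gamma$ is convex, positive definite and positively homogeneous. On $\{\Gamma=1\}$ we have $|r|\le1$ and $|w_1|\le h$, and the following hold.

- Where $r=1$, we have $\psi=0$ and $r'=-1+O(h)$.
- Where $2|w_1|/h-r=1$ and $r\ge\frac12$, the derivative of this expression is at most $-2r(1+r)+r^2+O(h)\le-1+O(h)$.
- Where $2|w_1|/h-r=1$ and $r\le\frac12$, its derivative is at most $c-C^2/4$, with $c$ independent of $C$.

Fix $h$ and $C$ so that $\Gamma'\le-\Gamma^2/2$ along $F_0$. Now consider
$$F_\delta(w)=\pi_bQ(w+\phi b,w+\phi b)+\delta^{-1}\psi^2\pi_bQ(b,b).$$
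By (15) and (16), $F_\delta\to F_0$ uniformly on $\{\Gamma=1\}$ as $\delta\to0$. Fix $\delta>0$ so that $\Gamma'\le-\Gamma^2/4$ along $F_\delta$.

*Step 3: the feedback.* Take $G=b$ and $K=0$ on $\{0\}\times W$. Then $\mathcal W$ is identified with $W$, $J=0$ and $\pi=\pi_b$. Put
$$\xi_*(\tau,w)=\phi\,(0,b)+\sqrt{2/\delta}\;\psi\,(-\sin\tau,\ b\cos\tau).$$
For frozen $w$, this solves $\xi'=H\xi+E\mu_*$ with an input $\mu_*(\tau,w)$ that is periodic in $\tau$, Lipschitz in $w$ and zero at $w=0$. Let $\kappa=Ky+\mu_*$.

The mean of $q(\xi_*+w,\xi_*+w)$ over a period is $F_\delta(w)$. Let $\chi(\tau,w)$ be the integral from $0$ to $\tau$ of this function minus its mean. Then $\chi$ is periodic, is $O(|w|^2)$, and has local Lipschitz constant $O(|w|)$ in $w$. For $e=\xi-\xi_*$ and $\tilde w=w-\chi$, equation (5) gives, for almost all $\tau$,
$$e'=He+O(\eta|y|+|y|^2),\qquad\tilde w'=F_\delta(\tilde w)+O(|e||y|+\eta|y|^2+|y|^3).$$

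Put $Y=\max(\Gamma(\tilde w),|e|/h_1)$, which is comparable to $|y|$ near the origin. Choose $h_1$ small, and then $\eta$ and the neighborhood small. Where the first term attains the maximum, its derivative is at most $-Y^2/8$. Where the second does, its derivative is at most $-c_HY/2$. Hence $Y'\le-Y^2/8$ almost everywhere, and (3) follows. ∎

### 6.3 The main result

**Theorem 2.** *Let $L$ be any real square matrix satisfying A2. There is an open set $\mathcal O\subset\mathcal Q$, whose complement has measure zero, such that the following hold for every $Q\in\mathcal O$.*

1. *For $n_s=1$, there is a nonempty open set of columns $G$ for which $(L,Q,G)$ has a robust stabilizer. If $\dim\ker L\le1$, it can be taken independent of time.*
2. *For $n_s=2$, there is a matrix $G$ for which $(L,Q,G)$ has a time-independent robust stabilizer.*

*In both cases, let (1) be any SFCS with this triple $(L,Q,G)$ that satisfies A1. There are $\varepsilon_0,c>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the controller (4) makes the origin asymptotically stable, and every solution with $|y(t_0)|\le1/c$ satisfies*
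$$|y(t)|\le\frac{c}{|y(t_0)|^{-1/2}+(t-t_0)/\varepsilon},\qquad t\ge t_0.$$

**Proof.** By Theorem 1 and Propositions 5–7, the required stabilizers exist for a.e. $Q$. By robustness, they exist in a neighborhood of each such $Q$. Let $\mathcal O$ be the union of these neighborhoods.

Each single column $b$ found above has $\dim V_b=\deg\mathsf m$, so it can serve as $b_*$. For a nearby column $\hat b$, the triple $(L,Q,\hat b)$ is conjugate to $(L,Q^{\hat b},b)$, and $Q^{\hat b}$ is close to $Q$. It therefore also has a robust stabilizer. The last assertion is Proposition 1. ∎

**Remark 2.** Like the controller of [3], (4) uses $f$ and $B$ only at the origin and contains a factor $1/\varepsilon$. When it is periodic, its period in slow time is of order $\varepsilon$. Since $\kappa$ is continuous and vanishes at the origin, the term $\varepsilon^{-1}\kappa$ can be saturated at any level without losing asymptotic stability. The guaranteed region of attraction then depends on $\varepsilon$.

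## 7 Example: Stabilization of an array of nonlinear circuits at a common fold

The circuit of [3] contains a resistor with characteristic $I=V^3/3-V$ in parallel with a parasitic capacitance $\varepsilon$. Take $n\ge3$ copies of this cell, each biased at the fold $(V,I)=(1,-2/3)$.

Two inductor currents $x_1$ and $x_2$ are driven by voltage sources $u_1$ and $u_2$. Controlled current sources inject $c_ix_1+c_i^2x_2$ into cell $i$, where the gains $c_i$ are distinct and nonzero. With $z_i=V_i-1$, the model is
$$\begin{aligned}L_k\dot x_k&=-R_kx_k+u_k,&&k=1,2,\\ \varepsilon\dot z_i&=-z_i^2-\tfrac13z_i^3+c_ix_1+c_i^2x_2,&&i=1,\dots,n.\end{aligned}$$
The origin has corank $n$, and its linearization has $n-2$ uncontrollable zero eigenvalues. No feedback makes that linearization Hurwitz. The quadratic part is diagonal and $G$ is prescribed, so we use Theorem 1 directly.

The vectors $c^{(j)}=(c_1^j,\dots,c_n^j)$, $1\le j\le n$, form a basis by Vandermonde's formula, and
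$$Q(c^{(j)},c^{(k)})=-c^{(j+k)}.$$
Here $V=\operatorname{span}(c^{(1)},c^{(2)})$. We choose $K$ so that $\mathcal W=\{0\}\times\operatorname{span}(c^{(3)},\dots,c^{(n)})$, and then $J=0$.

Take $v_0=(0,c^{(1)})$, $v_1=0$ and $p_0=(0,c^{(2)})$. Then $q(v_0,v_0)=0$, which is T1. Moreover,
$$\ell_0=-2c^{(3)},\qquad M_0c^{(j)}=-2c^{(j+1)}\quad(3\le j<n).$$
For $N_0=0$, regularity is the same as controllability of $(M_0,\ell_0)$, so T2 holds.

By Theorem 1 and Proposition 1, a continuous time-independent feedback on the two inductors locally stabilizes all $n$ cells at their folds. This holds for every $n$ and all sufficiently small $\varepsilon$, with constants that depend on $n$ and the gains.

## 8 Conclusions

For generic quadratic terms, the number of slow actuators needed to stabilize a non-hyperbolic point does not grow with the multiplicity of its critical eigenvalues. Under A1 and A2, one suitably placed actuator suffices for local stabilization by periodic feedback, and two suffice with time-independent feedback.

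We have not determined whether one actuator and time-independent feedback generically suffice when the corank is at least two. For a prescribed coupling, the quadratic test is only a sufficient condition. Other open problems are the best possible decay rate, the dependence of the region of attraction on the corank, and output feedback.
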